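# Testing Lazy Symmetric Markov Chains From Every $k$-th State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identity testing of a lazy symmetric Markov chain on $n$ states when only every $k$-th state of one trajectory is recorded. Separation is measured by the spectral difference $\mathrm{Dist}$ of Daskalakis, Dikkala and Gravin, who asked how it behaves under such subsampling. For every fixed $k\ge2$ we prove that, up to logarithmic factors,
$$\mathrm{Dist}(P^k,Q^k)\ \ge\ \mathrm{Dist}(P,Q)^{2k}\big/\,n^{1-\sin(\pi/k)}.$$
We also give an efficient tester that uses $\widetilde O\big(n^{\max\{1,\;3/2-\sin(\pi/k)\}}/\varepsilon^{2k}\big)$ observations, with no assumption on mixing or hitting times. All these exponents are optimal. In particular, $n^{1+o(1)}\mathrm{poly}(1/\varepsilon)$ observations suffice if and only if $k\le6$. The hard instances are built from random walks on arithmetic hyperbolic surfaces.

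## 1 Introduction

A process is rarely recorded as often as it moves. A panel is surveyed once a year, a simulation is thinned before it is stored, and a deck is inspected only after several shuffles. The hypothesis of interest usually concerns one step of the process, while each observed transition combines several. How much evidence disappears with the intermediate states?

Daskalakis, Dikkala and Gravin [DDG18] introduced the problem of testing a Markov chain from one trajectory with an arbitrary starting state. Following Kazakos [Kaz78], they compare transition matrices by
$$\mathrm{Dist}(P,Q)=1-\rho\Big(\big[\sqrt{P_{ij}Q_{ij}}\,\big]_{i,j}\Big),$$
where $\rho$ is the spectral radius. For two known symmetric chains, $1/\mathrm{Dist}$ is the trajectory length needed to tell them apart, up to a logarithm. Their third open question asks how $\mathrm{Dist}(P,Q)$ relates to $\mathrm{Dist}(P^k,Q^k)$. We answer it for lazy symmetric chains, and we study the corresponding testing problem: given $Q$ and one trajectory of $P^k$, decide with probability at least $2/3$ between
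$$P=Q\qquad\text{and}\qquad \mathrm{Dist}(P,Q)\ge\varepsilon. \tag{1}$$

Some assumption is needed, because the identity and a perfect matching have the same square. We make the usual assumption of *laziness*, $P_{ii}\ge1/2$. A lazy symmetric chain is positive semidefinite, so $P^k$ determines $P$. Subsampling still has a price.

**The Bipartite Example:** Let $Q$ be the lazy walk on $K_{n/2,n/2}$, where $n\ge4$, and let $\chi\in\{\pm1\}^n$ indicate the two sides. Put $P=Q+\lambda\chi\chi^\top/n$ with $0<\lambda\le1$. The chain $P$ uses edges that $Q$ lacks, and $\mathrm{Dist}(P,Q)\ge\lambda/8$. Since $Q\chi=0$, we have $P^k=Q^k+\lambda^k\chi\chi^\top/n$. For $k\ge2$ all entries of $Q^k$ are at least $1/(2n)$, so corresponding rows of $P^k$ and $Q^k$ have squared Hellinger distance at most $\lambda^{2k}$. Hence $\mathrm{Dist}(P^k,Q^k)\le\lambda^{2k}$, and Problem (1) needs $\Omega(\varepsilon^{-2k})$ observations.

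The loss in this example does not depend on $n$. One might expect the same in general, since the $k$-th root of a positive semidefinite matrix is Hölder continuous in operator norm, uniformly in the dimension. This expectation fails for every $k\ge3$.

**Our Results.** Fix $k\ge2$ and write $\gamma_k=1-\sin(\pi/k)$. Theorem 3.1 shows that all lazy symmetric chains satisfy
$$\frac{\mathrm{Dist}(P,Q)^{2k}}{n^{\gamma_k}\,\mathrm{polylog}\,n}\ \le\ \mathrm{Dist}(P^k,Q^k)\ \le\ k\,\mathrm{Dist}(P,Q).$$
Theorem 4.1 solves Problem (1) in polynomial time from $\widetilde O(n^{\max\{1,1/2+\gamma_k\}}/\varepsilon^{2k})$ observations.

Theorem 5.1 gives the converses. For any fixed $\tau>0$ and all $\varepsilon\le n^{-\tau}$, the left inequality is tight within a factor $n^\tau$, up to logarithms. The same holds for the tester when $k\ge6$. For $2\le k\le5$ and every small $\varepsilon$, the tester is optimal within a factor $\widetilde O(1/\varepsilon)$, and the example above shows that its exponent of $\varepsilon$ cannot be lowered. The exponents of $n$ cannot be improved even by allowing an arbitrary power of $1/\varepsilon$.

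| $k$ | 2 | 3 | 4 | 6 | 7 | 12 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Exponent of $n$ lost in $\mathrm{Dist}$ | 0 | 0.134 | 0.293 | 0.5 | 0.566 | 0.741 | 1 |
| Exponent of $n$ for testing | 1 | 1 | 1 | 1 | 1.066 | 1.241 | 1.5 |

**Where the Exponents Come From.** A lazy symmetric chain has real eigenvalues. On $\ell_p$, however, it can behave as if it had complex eigenvalues with argument as large as $\arcsin(2/p-1)$. The map $z\mapsto z^k$ is injective on that sector exactly when $2/p-1<\sin(\pi/k)$. For such $p$ we can undo the subsampling stably in $\ell_p$, and passing to $\ell_1$ costs a power of $n$. Collision statistics detect differences in $\ell_{4/3}$, so testing pays no extra power of $n$ until $\sin(\pi/k)<1/2$. The hyperbolic plane attains the extreme angle, and its arithmetic quotients do so with essentially the fewest possible states.

**Related Work.** For fully observed symmetric chains, [DDG18] prove a lower bound $\Omega(n/\varepsilon)$ and an upper bound $\widetilde O(n/\varepsilon)$ plus a hitting time term. Cherapanamjeri and Bartlett [CB19] remove that term and obtain $\widetilde O(n/\varepsilon^4)$. Reversible chains are treated in [FW22, WW23], and estimation in the equivalent Rényi divergence rate in [BKW26]. Applied to subsampled data, these results concern $\mathrm{Dist}(P^k,Q^k)$ and do not address (1).

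The closest work is that of Fried and Wolfer [FW22, Section 7]. Prompted by the questions of [DDG18], they examine how $\mathrm{Dist}$ changes under natural operations. We claim no novelty for the easy upper bound on $\mathrm{Dist}(P^k,Q^k)$. We know of no earlier lower bound of the kind proved here.

Recovering dynamics from infrequent observations is a classical problem [Kin62], and reversibility is known to restore identifiability in continuous time [HS95]. Barsotti, Philippe and Rochet [BPR16] give asymptotic tests for chains observed at random times. Our concern is the dependence on the number of states. The analytic and geometric tools we borrow are credited where they appear.

**Organization.** Section 2 fixes notation. Section 3 compares a pair of chains with their powers. Section 4 presents the tester, Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Preliminaries

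The integer $k\ge2$ is fixed. Constants $c,C>0$ may depend on $k$ and may change from line to line. The notation $\widetilde O$ hides such constants and powers of $\log(n/\varepsilon)$.

We write $Y_i$ for the $i$-th row of $Y$, and $p'$ for the exponent conjugate to $p$. The norm $\|\cdot\|_p$ is entrywise, and $\|\cdot\|_{p\to p}$ is the operator norm. We also use
$$\|Y\|_{2,p}=\Big(\sum_i\|Y_i\|_p^2\Big)^{1/2},\qquad \|Y\|_{\infty,1}=\max_i\|Y_i\|_1 .$$

**Definition 1.** A real symmetric matrix $B$ is *dominant* if $B_{ii}\ge\sum_{j\ne i}|B_{ij}|$ for all $i$.

Dominant matrices are positive semidefinite, and lazy symmetric chains are dominant.

### 2.1 Markov Chains

The Dirichlet form of a symmetric chain is
$$\mathcal E_P(f)=f^\top(I-P)f=\tfrac12\sum_{ij}P_{ij}(f_i-f_j)^2.$$
If $P$ is lazy, then $\mathcal E_P\le\mathcal E_{P^k}$.

For symmetric chains $P,Q$, put $S_{ij}=\sqrt{P_{ij}Q_{ij}}$. The squared Hellinger distance between their $i$-th rows is $h_i=\frac12\sum_j(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2$. It satisfies $\frac18\|P_i-Q_i\|_1^2\le h_i\le\frac12\|P_i-Q_i\|_1$. By the Perron–Frobenius theorem,
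$$\mathrm{Dist}(P,Q)=\min_{\|f\|_2=1}f^\top(I-S)f=\min_{\|f\|_2=1}\Big[\sum_ih_if_i^2+\tfrac12\sum_{ij}S_{ij}(f_i-f_j)^2\Big], \tag{2}$$
and some minimizer is nonnegative.

### 2.2 Standard Tools

Let $d\mu(t)=\pi^{-1}\sin(\pi/k)\,t^{1/k}dt$ on $(0,\infty)$. For $x,y\ge0$, not both zero,
$$x^{1/k}=\int\Big(\frac1t-\frac1{x+t}\Big)d\mu(t),\qquad \Big(\sum_{j=0}^{k-1}x^jy^{k-1-j}\Big)\int\frac{d\mu(t)}{(x^k+t)(y^k+t)}=1. \tag{3}$$
The second identity is a divided difference of the first. We also use the following facts.

* *Freedman's inequality* [Fre75]. Consider a martingale started at zero with increments bounded by $b$. The probability that its final absolute value exceeds $\sqrt{2Vu}+bu$, while its conditional variances sum to at most $V$, is at most $2e^{-u}$.
* *Cheeger's inequality for killed chains* (see [CB19] and [FW22, Lemma 5.5]). Let $\Pi$ be symmetric and stochastic. If $\sum_{x\in A}\Pi(x,A^c)\ge\phi|A|$ for all $A\subseteq\mathcal A$, then the restriction of $\Pi$ to $\mathcal A$ has spectral radius at most $1-\phi^2/2$.
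* *Moment comparison* [O'D14, Chapter 9]. A polynomial $F$ of degree at most $j$ in independent uniform signs satisfies $\|F\|_{L^r}\le C_{r,j}\|F\|_{L^1}$. For a linear form, $\|F\|_{L^2}\le\sqrt3\|F\|_{L^1}$.

## 3 Distance between Subsampled Markov Chains

For $1<p\le2$, let $\Sigma_p$ be the closed sector $|\arg z|\le\arcsin(2/p-1)$. The next lemma is the sector estimate of Liskevich and Perelmuter [LP95], with a version for the norm $\|\cdot\|_{2,p}$.

**Lemma 3.1.** *Let $B$ be dominant. Let $\mathsf T$ be the map $x\mapsto Bx$ on complex $\ell_p$, or one of the maps $Y\mapsto BY$ and $Y\mapsto YB$ on complex matrices with norm $\|\cdot\|_{2,p}$. Then $\|(\mathsf T-z)^{-1}\|\le1/\mathrm{dist}(z,\Sigma_p)$ for $z\notin\Sigma_p$.*

*Proof of Lemma 3.1:* Put $J(u)=|u|^{p-2}\bar u$. The derivative of $J$ at $u\neq 0$ in direction $w$, multiplied by $w$, is
$$|u|^{p-2}\Big(\frac p2|w|^2+\frac{p-2}2\,w^2\,\frac{\bar u}u\Big)\in\Sigma_p .$$
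The singularity at zero is integrable and $\Sigma_p$ is a convex cone. Integrating along a segment gives $(a-b)(J(a)-J(b))\in\Sigma_p$ for all $a,b\in\mathbb C$.

For a vector $x$, let $x^*=\|x\|_p^{2-p}(J(x_l))_l$. In the bilinear pairing, $\langle x,x^*\rangle=\|x\|_p^2$ and $\|x^*\|_{p'}=\|x\|_p$. If $x=a\hat x$ and $y=b\hat y$ with $a,b\ge0$ and unit vectors $\hat x,\hat y$, then
$$\langle x-y,x^*-y^*\rangle=(a-b)^2+ab\,\langle\hat x-\hat y,\hat x^*-\hat y^*\rangle\in\Sigma_p .$$
Therefore, with $\pm$ denoting the sign of $B_{il}$,
$$\sum_i\langle(BY)_i,Y_i^*\rangle=\sum_i\Big(B_{ii}-\sum_{l\ne i}|B_{il}|\Big)\langle Y_i,Y_i^*\rangle+\sum_{i<l}|B_{il}|\,\langle Y_i\pm Y_l,Y_i^*\pm Y_l^*\rangle\in\Sigma_p .$$
Hölder's inequality gives $\|(B-z)Y\|_{2,p}\ge\mathrm{dist}(z,\Sigma_p)\|Y\|_{2,p}$. The same computation with $x_i,J(x_i)$ in place of $Y_i,Y_i^*$ handles $\ell_p$. Applying that case to each row handles $Y\mapsto YB$. ∎

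Both of our upper bounds rest on the following inequality. It says that $P^k$ and $Q^k$ differ in every region where the walk can stay for a long time.

**Lemma 3.2.** *Let $P,Q$ be lazy symmetric chains with $\mathrm{Dist}(P,Q)\ge\varepsilon>0$. Put $\Xi=P^k-Q^k$. For all $r\in[1,2]$ and $f\in\mathbb R^n$,*
$$\mathcal E_{P^k}(f)+\sum_if_i^2\|\Xi_i\|_r^2\ \ge\ \frac{c\,\varepsilon^{2k}}{n^{\max\{\gamma_k,\,2-2/r\}}\ln^{4k}(en)}\,\|f\|_2^2 .$$

*Proof of Lemma 3.2:* Assume $\|f\|_2=1$, and call the left side $\mathcal D$. Put $\kappa=1/(k\ln(en))$, and define $p$ by
$$2/p-1=\min\{\sin(\pi/k-\kappa),\ 2/r-1\}.$$
Then $1<p\le2$, $p\ge r$, and $n^{2/p'}\le e\,n^{\max\{\gamma_k,2-2/r\}}$.

Let $X=P-Q$ and $\lambda=2^{-k-2}\varepsilon$. Define commuting operators on matrices by $\mathsf LY=PY$, $\mathsf RY=YQ$, and
$$\Phi=\sum_{j=0}^{k-1}\mathsf L^j\mathsf R^{k-1-j},\quad \mathsf U=\lambda(\mathsf L+\lambda)^{-1},\quad \mathsf V=\lambda(\mathsf R+\lambda)^{-1},\quad \mathsf H=I-\mathsf U\mathsf V .$$
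Telescoping gives $\Phi X=\Xi$. The operators $\mathsf L,\mathsf R,\mathsf U,\mathsf V$ are contractions for both $\|\cdot\|_{2,p}$ and $\|\cdot\|_{\infty,1}$. For $\mathsf U,\mathsf V$ this follows from Lemma 3.1 in the first norm and from diagonal dominance in the second.

*Step 1: $\mathsf H^kX$ approximates $X$.* The resolvent identity gives
$$\mathsf U\mathsf VX=\lambda^2\big((Q+\lambda)^{-1}-(P+\lambda)^{-1}\big),$$
so $\|\mathsf U\mathsf VX\|_{\infty,1}\le2\lambda$. Since $I-\mathsf H^k=\sum_{j<k}\mathsf H^j\mathsf U\mathsf V$,
$$\|X-\mathsf H^kX\|_{\infty,1}\le2^{k+1}\lambda=\varepsilon/2. \tag{4}$$

*Step 2: $\mathsf H^k$ factors through $\Phi$.* Define
$$\Psi=\int\mathsf H^k(\mathsf L^k+t)^{-1}(\mathsf R^k+t)^{-1}d\mu(t).$$
Operator norms in this step refer to $\|\cdot\|_{2,p}$. Every root of $z^k=-t$ is at distance at least $t^{1/k}\sin\kappa$ from $\Sigma_p$. Factoring $\mathsf L^k+t$ and using Lemma 3.1 gives
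$$\|\mathsf L^a(\mathsf L^k+t)^{-1}\|\le C\kappa^{-k}t^{a/k-1}\qquad(0\le a\le k),$$
and likewise for $\mathsf R$. So the integrand has norm at most $C\kappa^{-2k}t^{-2}$. Expanding $\mathsf H^k=\lambda^{-k}(\mathsf L\mathsf U+\mathsf R\mathsf U\mathsf V)^k$ also bounds it by $C\kappa^{-2k}\lambda^{-k}t^{-1}$. Splitting the integral at $t=\lambda^k$ yields
$$\|\Psi\|\le C\kappa^{-2k}\lambda^{1-k}.$$
The operators $\mathsf L,\mathsf R$ have a common eigenbasis with nonnegative eigenvalues. By (3), $\Psi\Phi=\mathsf H^k$ on every basis element. At the eigenvalue pair $(0,0)$ both sides vanish.

*Step 3: inserting the weights.* Let $\mathsf FY=\mathrm{diag}(f)Y$. This operator commutes with $\mathsf R$ and $\mathsf V$. Row $i$ of the commutator $[\mathsf F,\mathsf L]Y$ is $\sum_jP_{ij}(f_i-f_j)Y_j$, so
$$\|[\mathsf F,\mathsf L]Y\|_{2,p}\le\sqrt{2\mathcal E_P(f)}\,\|Y\|_{\infty,1}\le\sqrt{2\mathcal D}\,\|Y\|_{\infty,1}.$$
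Also $[\mathsf F,\mathsf U]=-\lambda^{-1}\mathsf U[\mathsf F,\mathsf L]\mathsf U$ and $\|X\|_{\infty,1}\le2$. The product rule for commutators gives
$$\|[\mathsf F,\Phi]X\|_{2,p}\le C\sqrt{\mathcal D},\qquad \|[\mathsf F,\mathsf H^k]X\|_{2,p}\le C\lambda^{-1}\sqrt{\mathcal D}.$$
Now $\mathsf F\mathsf H^kX=[\mathsf F,\mathsf H^k]X+\Psi(\mathsf F\Xi-[\mathsf F,\Phi]X)$ and $\|\mathsf F\Xi\|_{2,p}\le\sqrt{\mathcal D}$. As $k\ge2$,
$$\|\mathsf F\mathsf H^kX\|_{2,p}\le C\kappa^{-2k}\lambda^{1-k}\sqrt{\mathcal D}. \tag{5}$$

*Step 4: conclusion.* We have $|P_{ij}-S_{ij}|\le|X_{ij}|$. By (2), (4), (5) and Cauchy–Schwarz,
$$\varepsilon\le\mathcal E_P(f)+\sum_if_i^2\|X_i\|_1\le\mathcal D+\frac\varepsilon2+Cn^{1/p'}\kappa^{-2k}\varepsilon^{1-k}\sqrt{\mathcal D}.$$
The first or the last term on the right is at least $\varepsilon/4$. Either case proves the lemma. ∎

**Theorem 3.1.** *All lazy symmetric chains $P,Q$ on $n$ states satisfy*
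$$\frac{c\,\mathrm{Dist}(P,Q)^{2k}}{n^{1-\sin(\pi/k)}\ln^{4k}(en)}\le\mathrm{Dist}(P^k,Q^k)\le k\,\mathrm{Dist}(P,Q).$$

*Proof.* By Cauchy–Schwarz, $\sqrt{(P^k)_{ij}(Q^k)_{ij}}\ge(S^k)_{ij}$, which gives the upper bound.

For the lower bound, let $S,h$ now refer to the pair $P^k,Q^k$, and let $f\ge0$ be a minimizer in (2). We have
$$(P^k)_{ij}\le2S_{ij}+\Big(\sqrt{(P^k)_{ij}}-\sqrt{(Q^k)_{ij}}\Big)^2,\qquad (f_i-f_j)^2\le f_i^2+f_j^2.$$
These give $\mathcal E_{P^k}(f)\le2\,\mathrm{Dist}(P^k,Q^k)$. Also $\sum_if_i^2\|\Xi_i\|_1^2\le8\,\mathrm{Dist}(P^k,Q^k)$. Apply Lemma 3.2 with $r=1$. ∎

## 4 Identity Testing of Subsampled Markov Chains

We now solve the following problem.

> **Input:** $\varepsilon>0$; a lazy symmetric chain $Q$; a word $s_0\cdots s_m$ generated by $P^k$ from an arbitrary state, where $P$ is an unknown lazy symmetric chain.
>
> **Output:** Accept if $P=Q$, and Reject if $\mathrm{Dist}(P,Q)\ge\varepsilon$.

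**Our approach.** Feeding Theorem 3.1 into a general tester for fully observed chains costs at least $n^{1+\gamma_k}$ observations. To do better we use Lemma 3.2 with $r=4/3$. The special role of this exponent in uniformity testing was observed by Waggoner [Wag15]. Our statistic is a weighted collision count in the spirit of [VV14], taken between two neighboring stretches of the word. The two stretches are independent given the state between them, which gives concentration. Symmetry will show that some pair of stretches intersects often enough, even if the walk never mixes.

Write $M=P^k$, $\bar M=Q^k$, $\Xi=M-\bar M$ and $\ell=\ln(10mn)$. Put
$$w_{ij}=(\bar M_{ij}+1/n)^{-1/2},\qquad v_i=\sum_jw_{ij}\Xi_{ij}^2\le2\sqrt n .$$
Since $\sum_jw_{ij}^{-2}=2$, Hölder's inequality gives $\|\Xi_i\|_{4/3}^2\le\sqrt2\,v_i$. So if $\mathrm{Dist}(P,Q)\ge\varepsilon$, Lemma 3.2 yields
$$\mathcal E_M(f)+\sum_iv_if_i^2\ge D\|f\|_2^2\ \text{ for all }f,\qquad D=\frac{c\,\varepsilon^{2k}}{n^{\max\{\gamma_k,1/2\}}\ln^{4k}(en)}\le n^{-1/2}. \tag{6}$$

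A *split centered at $t$* is a pair of possibly empty intervals $I=[t_-,t-1]$ and $I'=[t+1,t_+]$, where $0\le t_-\le t\le t_+<m$. Let $N_i$ count the times in $I$ at which the word is at $i$. Let $N_{ij}$ count those followed by $j$. Primes refer to $I'$. Define
$$U=\sum_{ij}w_{ij}(N_{ij}-N_i\bar M_{ij})(N'_{ij}-N'_i\bar M_{ij}),\qquad Z=\sum_iv_iN_iN_i',$$
$$H=\sqrt n+\max_iN_i+\max_iN'_i+\Big(\sum_iN_iN'_i\Big)^{1/2}.$$
The statistic $U$ estimates the unknown signal $Z$, and $H$ is the noise scale. The constants $C_1,C_2$ below are fixed in Lemmas 4.1 and 4.2.

> **Algorithm 1: Two-Stretch Collision Test.** For every split:
>
> 1. Reject if $|N_{ij}-N_i\bar M_{ij}|>C_1\big(\sqrt{\ell N_i\bar M_{ij}}+\ell\big)$ for some $i,j$, or if this holds for the primed counts.
> 2. Reject if $U>C_2\ell^2H$.
>
> Accept if no split causes rejection.

Let $\xi_{ij}=N_{ij}-N_iM_{ij}$, and define $\xi'$ similarly.

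**Lemma 4.1.** *Fix a split, and let the array $(a_{ij})$ be a function of the primed counts. With probability at least $1-e^{-9\ell}$,*
$$\Big|\sum_{ij}a_{ij}\xi_{ij}\Big|\le C_1\Big(\ell\sum_{ij}N_iM_{ij}a_{ij}^2\Big)^{1/2}+C_1\ell\|a\|_\infty .$$
*The same holds with the two intervals exchanged.*

*Proof of Lemma 4.1:* For deterministic $a$, the sum is a martingale with increments at most $2\|a\|_\infty$. Its conditional variances sum to at most $\sum N_iM_{ij}a_{ij}^2\le m\|a\|_\infty^2$. Apply Freedman's inequality with $V=j\|a\|_\infty^2$ for each $1\le j\le m$. For large $C_1$, the total failure probability is at most $e^{-10\ell}$.

The primed and unprimed counts are independent given $s_t$. So for each state $x$, the probability that $s_t=x$ and the bound fails is at most the largest failure probability of a deterministic array. Sum over the $n$ states. ∎

**Lemma 4.2.** *With probability at least $0.99$, the following both hold. If $P=Q$, every split passes Step 1. For any $P$, every split passing Step 1 satisfies $|U-Z|\le Z/2+C_2\ell^2H$.*

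*Proof of Lemma 4.2:* We use Lemma 4.1 at most $2n^2+4$ times for each of at most $m^3$ splits, so a union bound covers all uses.

Indicator arrays give $|\xi_{ij}|\le C_1(\sqrt{\ell N_iM_{ij}}+\ell)$, and likewise for $\xi'$. This proves the first assertion. For a split passing Step 1, we use $M_{ij}\le\bar M_{ij}+|\Xi_{ij}|$ and solve a quadratic inequality to get
$$N_i|\Xi_{ij}|+|\xi_{ij}|\le C\Big(\sqrt{\ell N_i\bar M_{ij}}+\ell\Big).$$
Since $w_{ij}\le\sqrt n$ and $w_{ij}^2\bar M_{ij}\le1$, it follows that
$$w_{ij}\big(N_i|\Xi_{ij}|+|\xi_{ij}|+N_iM_{ij}\big)\le C\ell H, \tag{7}$$
and likewise with primes. Now expand
$$U-Z=\sum w_{ij}N_i'\Xi_{ij}\xi_{ij}+\sum w_{ij}N_i\Xi_{ij}\xi'_{ij}+\sum w_{ij}\xi_{ij}\xi'_{ij}.$$

For the first sum take $a_{ij}=w_{ij}N'_i\Xi_{ij}$. By (7), $\|a\|_\infty\le C\ell H$ and $\sum N_iM_{ij}a_{ij}^2\le C\ell HZ$. So its absolute value is at most $C(\ell\sqrt{HZ}+\ell^2H)$. The second sum is symmetric.

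For the third sum take $a_{ij}=w_{ij}\xi_{ij}$, so again $\|a\|_\infty\le C\ell H$. The variance term is $\sum d_{ij}\xi_{ij}^2$, where $d_{ij}=N'_iM_{ij}w_{ij}^2\le C\ell H^2$. The bound on $|\xi_{ij}|$ and the inequality $\xi_{ij}\ge-N_iM_{ij}$ give
$$\xi_{ij}^2\le C\ell(N_iM_{ij}+|\xi_{ij}|)\le C\ell(3N_iM_{ij}+\xi_{ij}).$$
Lemma 4.1 applied to $d$ gives $\sum d_{ij}\xi_{ij}\le\sum d_{ij}N_iM_{ij}+C\ell^2H^2$. Moreover,
$$\sum d_{ij}N_iM_{ij}=\sum_iN_iN'_i\sum_jw_{ij}^2M_{ij}^2\le\sum_iN_iN'_i(2+2\sqrt n\,v_i)\le2H^2+2HZ .$$
So the variance term is at most $C\ell(HZ+\ell^2H^2)$, and the third sum obeys the same bound as the first two. The AM–GM inequality finishes the proof. ∎

Put $K=5C_2\ell^2$, and call a split a *witness* if $Z\ge KH$. On the event of Lemma 4.2, a witness forces rejection. Being a witness depends only on the states visited during the two intervals, so the notion makes sense in any finite word.

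Let $T=C_3K\ell\sqrt n/D$ for a large constant $C_3$. A *run* is a walk of $M$ with an independent number of steps $\zeta$, where $\Pr[\zeta\ge t]=(1-1/T)^t$. Take two independent runs from a state $y$, reverse the first, and join them at $y$. Call $y$ *good* if the resulting word has a witness centered at the junction with probability at least $c_0=1/72$.

The next proof uses the second moment method for intersections of walks, as in Lyons, Peres and Schramm [LPS03].

**Lemma 4.3.** *Under (6), a run from any state visits a good state with probability at least $1/2$.*

*Proof of Lemma 4.3:* Let $M_0$ be $(1-1/T)M$ with the rows and columns of good states set to zero. Put $G=\sum_{t\ge1}M_0^t$ and $\Lambda=\max_y\|G_y\|_2$. Suppose the claim fails at $x$. Then $(1+\|G_x\|_1)/T>1/2$, so
$$\Lambda\ge\frac T{4\sqrt n}=\frac{C_3K\ell}{4D}\ge\sqrt n .$$
Each row $g=G_y$ is nonnegative and satisfies
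$$\mathcal E_M(g)\le g^\top(I-M_0)g=\langle g,(M_0)_y\rangle\le\|g\|_2.$$
Applying (6) to a row of norm $\Lambda$ gives
$$z_*:=\max_y\sum_iv_iG_{yi}^2\ge D\Lambda^2-\Lambda\ge C_3K\ell\Lambda/8\ge\max_iv_i .$$
Let $y$ attain this maximum. Its row is nonzero, so $y$ is not good.

Take two independent runs from $y$, each cut just before its first good state. Let $N_i,N'_i$ count their visits at positive times. These are the counts of a split centered at the junction. We have
$$\mathbf EN_i=G_{yi},\qquad \mathbf E[N_iN_j]=(G_{yi}+G_{yj})G_{ij}+\mathbf 1_{i=j}G_{yi}.$$
Hence $\mathbf EZ=z_*$, and
$$\mathbf EZ^2=\sum_{ij}v_iv_j\big(\mathbf E[N_iN_j]\big)^2\le6\sum_iv_iG_{yi}^2\sum_jv_jG_{ij}^2+3\sum_iv_i^2G_{yi}^2\le9z_*^2 .$$
By the Paley–Zygmund inequality, $\Pr[Z\ge z_*/2]\ge1/36$.

Each $N_i$ is dominated by a geometric variable of mean $1+G_{ii}\le2\Lambda$. Also $\mathbf E\sum_iN_iN_i'\le\Lambda^2$. Thus $\mathbf EH\le C\ell\Lambda$, and for large $C_3$ we get $\Pr[H>z_*/(2K)]\le1/72$. The split is therefore a witness with probability at least $1/72$. So $y$ is good, a contradiction. ∎

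When a walk first reaches a good state, its past need not resemble a run from that state. We deal with this by weighting all visits.

**Lemma 4.4.** *Under (6), a walk of length $CT\ell$ from any state contains a witness with probability at least $0.9$.*

*Proof of Lemma 4.4:* The endpoint of a run has the symmetric transition matrix $\Pi=T^{-1}\sum_{t\ge0}(1-1/T)^tM^t$. Let $\mathcal A$ be the set of states from which a run contains a witness with probability less than $c_1=c_0^2/128$. We claim that $\sum_{x\in A}\Pi(x,A^c)\ge c_0|A|/8$ for every $A\subseteq\mathcal A$.

Suppose this fails for $A$. Let $\mathcal G$ consist of the good states $y$ with $\Pi(y,A^c)\le c_0/2$. A run from a uniform state of $A$ ends outside $A$ with probability at most $c_0/8$. By the strong Markov property, it visits a good state outside $\mathcal G$ with probability at most $1/4$. By Lemma 4.3, it visits $\mathcal G$ with probability at least $1/4$.

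For $y\in\mathcal G$, let $e(y)$ be the probability that a run from $y$ does not return to $\mathcal G$. Set $e=0$ elsewhere. Decomposing by the last visit gives
$$\Pr\nolimits_x[\text{the run visits }\mathcal G]=\mathbf E_x\sum_{t\le\zeta}e(s_t)=T(\Pi e)(x). \tag{8}$$
Summing over all $x$ yields $T\sum_ye(y)\ge|A|/4$. Define
$$Y=\sum_{t\le\zeta}e(s_t)\,\mathbf 1[\text{the run has a witness centered at }t].$$
The quantity in (8) is at most one for every $x$, so the Markov property gives $\mathbf E_xY^2\le2$.

Now reverse the part of the run before time $t$. Since $M$ is symmetric and $\Pr[\zeta=t+t']=T\Pr[\zeta=t]\Pr[\zeta=t']$,
$$\sum_{x\in A}\mathbf E_xY=T\sum_ye(y)\,\pi_y .$$
Here $\pi_y$ is the probability that two runs from $y$ give a witness at the junction and the first run ends in $A$. For $y\in\mathcal G$ we have $\pi_y\ge c_0/2$. So some $x\in A$ has $\mathbf E_xY\ge c_0/8$. Then $\Pr_x[Y>0]\ge c_1$, which contradicts $x\in\mathcal A$ and proves the claim.

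By Cheeger's inequality, the endpoints of $j$ consecutive runs all lie in $\mathcal A$ with probability at most $C\sqrt n(1-c)^j$. So with probability at least $1/2$, one of the first $C\ell$ endpoints lies outside $\mathcal A$. The next run then contains a witness with probability at least $c_1$. A constant number of repetitions succeeds with probability $0.95$. The expected total length is $O(T\ell)$, and Markov's inequality completes the proof. ∎

**Theorem 4.1.** *For every lazy symmetric $Q$ and every starting state, Algorithm 1 solves Problem (1) in time polynomial in $m$ and $n$, with*
$$m=\widetilde O\big(n^{\max\{1,\;3/2-\sin(\pi/k)\}}/\varepsilon^{2k}\big).$$

*Proof.* Choose $m$ of the stated order with $m\ge C\ell^4\sqrt n/D$. If $P=Q$, then $Z=0$ for every split, and Lemma 4.2 gives acceptance with probability at least $0.99$. If $\mathrm{Dist}(P,Q)\ge\varepsilon$, then (6) holds, and Lemmas 4.2 and 4.4 give rejection with probability at least $0.89$. ∎

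## 5 Lower Bounds for Subsampled Markov Chains

**Theorem 5.1.** *Fix $k\ge2$ and $\tau>0$. Let $n$ be even and sufficiently large.*

*(a) For every $0<\varepsilon\le n^{-\tau}$ there are lazy symmetric chains on $n$ states with $\mathrm{Dist}(P,Q)\ge\varepsilon$ and $\mathrm{Dist}(P^k,Q^k)\le\varepsilon^{2k}n^{-\gamma_k+\tau}$.*

*(b) If $k\ge6$ and $0<\varepsilon\le n^{-\tau}$, there is a lazy symmetric $Q$ for which Problem (1) requires $n^{3/2-\sin(\pi/k)-\tau}/\varepsilon^{2k}$ observations.*

*(c) If $0<\varepsilon\le c$, there is a lazy symmetric $Q$ for which Problem (1) requires $cn/\varepsilon^{2k-1}$ observations.*

The main construction is a matrix $B$ such that a tiny random change to the diagonal of $B^k$ causes a large change to its $k$-th root. We first explain how to turn such matrices into chains. Throughout, $\nu=n/2$.

### 5.1 From Signed Matrices to Chains

We double the vertices, as in the lower bound of [DDG18]. Let $W$ be a symmetric stochastic matrix on $[\nu]$, let $0<b\le1$, and put
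$$B=(1+b)I-W .$$
Let $E$ be symmetric and nonnegative with row sums at most $b/2$, and let $0<\lambda\le1/(10k)$. Let $A$ be the symmetric stochastic matrix with off-diagonal entries
$$A_{xy}=\lambda\big(W_{xy}+E_{xy}+b/(2\nu)\big).$$
For symmetric $X$ with $|X|\le E$ entrywise, define a matrix on $[\nu]\times\{\pm1\}$ by
$$P_X\big((x,e),(y,e')\big)=\tfrac12\big(A_{xy}+ee'\lambda(B+X)_{xy}\big).$$

**Lemma 5.1.** *$P_X$ is a lazy symmetric chain. It satisfies*
$$P_X^k\big((x,e),(y,e')\big)=\tfrac12\Big((A^k)_{xy}+ee'\lambda^k\big((B+X)^k\big)_{xy}\Big), \tag{9}$$
$$\mathrm{Dist}(P_X,P_0)\ge\frac\lambda{32}\Big(\frac1\nu\sum_{x\ne y}|X_{xy}|\Big)^2 .$$

*Proof of Lemma 5.1:* We have $A_{xx}\ge1-\lambda(B_{xx}-E_{xx})\ge1-2\lambda$. The first inequality gives laziness. Every entry of $P_X$ is at least $\lambda b/(2n)$, and the rows sum to one. The $2\times2$ matrices with entries $1/2$ and $ee'/2$ are complementary projections, which gives (9).

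For the pair $P_X,P_0$ we have $h_i\le\lambda b/4$. Let bars denote averages over states. The second sum in (2) is at least $\frac{\lambda b}2\|f-\bar f\|_2^2$. Hence
$$\bar h\|f\|_2^2=\bar h\|f-\bar f\|_2^2+\sum_ih_i\bar f^2\le2\sum_ih_if_i^2+\tfrac{3\lambda b}4\|f-\bar f\|_2^2\le2f^\top(I-S)f .$$
So $\mathrm{Dist}\ge\bar h/2$. The entries with $x\ne y$ sum to at most $2\lambda n$ in each chain. Cauchy–Schwarz over these entries gives $n\bar h\ge(2\lambda\sum_{x\ne y}|X_{xy}|)^2/(16\lambda n)$, as required. ∎

Since $A$ is doubly stochastic with all entries at least $\lambda b/(2\nu)$, we also have
$$(A^j)_{xy}\le1/\nu+(1-\lambda b/2)^j. \tag{10}$$

The next lemma is Paninski's mixture argument [Pan08], applied conditionally on the first coordinates of the word. Let $\mathcal I$ be a set of unordered pairs $\{x,y\}$, with loops allowed. For $\sigma\in\{\pm1\}^{\mathcal I}$, consider symmetric chains of the form
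$$M_\sigma\big((x,e),(y,e')\big)=\tfrac12(A^k)_{xy}\big(1+ee'(u_{xy}+\sigma_{xy}\beta_{xy})\big).$$
Assume that $|u_{xy}|\le1/2$ and $0\le\beta_{xy}\le\beta\le1/2$ on $\mathcal I$, and that $\beta_{xy}=0$ elsewhere. The null chain has $\sigma=0$. Let $\mathcal C$ count the pairs of times at which the first coordinate traverses the same element of $\mathcal I$. Its law does not depend on $\sigma$.

**Lemma 5.2.** *Fix the starting state and the word length. The total variation distance between the null law and the uniform mixture over $\sigma$ is at most $C\beta^2\sqrt{\mathbf E\mathcal C}$.*

*Proof of Lemma 5.2:* Condition on the first coordinates, and let $n_\iota$ count the traversals of $\iota\in\mathcal I$. Given $\sigma$, the products of consecutive signs are independent, with means $u_{xy}+\sigma_{xy}\beta_{xy}$. Put $a_\iota=\beta_\iota^2/(1-u_\iota^2)\le2\beta^2$. The conditional $\chi^2$-divergence satisfies
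$$1+\chi^2=\prod_{\iota}\frac{(1+a_\iota)^{n_\iota}+(1-a_\iota)^{n_\iota}}2\le\prod_{\iota:\,n_\iota\ge2}e^{n_\iota^2a_\iota^2/2}\le e^{8\beta^4\mathcal C}.$$
The conditional total variation distance is at most $\min\{1,\sqrt{\chi^2}\}\le C\beta^2\sqrt{\mathcal C}$. Take expectations. ∎

### 5.2 A Matrix With an Unstable Root

In this subsection $k\ge3$, $\alpha=\gamma_k/2$, and $\eta>0$ is small in terms of $k$. Constants $c,C$ may also depend on $\eta$. The constants in exponents written $O(\eta)$ depend only on $k$.

**Lemma 5.3.** *There is $b\in(0,1]$ such that, for all large $\nu$, there are matrices $W,E$ as above with the following property. Put*
$$\delta=\nu^{-\alpha-3\eta},\qquad X_\sigma=\big(B^k+\delta\,\mathrm{diag}(\sigma)\big)^{1/k}-B .$$
*At least a $1/13$ fraction of the vectors $\sigma\in\{\pm1\}^\nu$ satisfy $|X_\sigma|\le E$ and $\sum_{x\ne y}|(X_\sigma)_{xy}|\ge\nu^{1-O(\eta)}$.*

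We use standard facts about the hyperbolic plane $\mathbb H$ [Hel84, Introduction, §4]. Let $\varphi_s$ be the radial solution of $-\Delta\varphi_s=s(1-s)\varphi_s$ with $\varphi_s(0)=1$. The mean of $\varphi_s(d(o,\cdot))$ over a circle of radius $r$ about $x$ equals $\varphi_s(r)\varphi_s(d(o,x))$. For $0<\operatorname{Re}s<1/2$,
$$|\varphi_s(r)|+|\varphi_s'(r)|\le C_se^{-r\operatorname{Re}s},\qquad e^{-r/2}\le\varphi_{1/2}(r)\le C(1+r)e^{-r/2}. \tag{11}$$

*Proof of Lemma 5.3:*

*Step 1: a complex eigenvalue.* Let $s=\alpha-\eta+\frac{\mathrm i}2\cos(\pi/k)$. At $\eta=0$ we have
$$s(1-s)=\tfrac12\cos(\pi/k)\,e^{\mathrm i\pi/k}.$$
For $0<\eta<\alpha$ the real part is smaller but positive, and the imaginary part is larger. So the argument lies in $(\pi/k,\pi/2)$.

Averaging over discs of radius $r$ multiplies $\varphi_s$ by $\theta=1-s(1-s)r^2/8+O(r^4)$. Fix a sufficiently small $r\le1/2$. Then there is $b\in(0,1]$ such that $z=1+b-\theta$ has argument exactly $\pi/k$. Put $t_0=-z^k>0$.

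*Step 2: the surface.* Let $\Gamma$ be the group of matrices
$$\begin{pmatrix}x_0+x_1\sqrt2&\sqrt5\,(x_2+x_3\sqrt2)\\ \sqrt5\,(x_2-x_3\sqrt2)&x_0-x_1\sqrt2\end{pmatrix},\qquad x\in\mathbb Z^4,\quad x_0^2-2x_1^2-5x_2^2+10x_3^2=1 .$$
This quadratic form has no nontrivial rational zero, because $2$ is not a square modulo $5$. Hence $\Gamma$ is a cocompact Fuchsian group [Kat92, Chapter 5].

Put $N=\lceil\nu^{4k\eta}\rceil$ and $R=\frac12\ln\nu$. Choose an odd prime $q$ with $c\nu\le2Nq^3\le\nu$. The normal subgroup $\Gamma(q)$ defined by $x\equiv(1,0,0,0)\pmod q$ has index at most $2q^3$. We need two estimates, due to Buser and Sarnak [BS94] and to Sarnak and Xue [SX91], whose short proofs we recall.

On $\Gamma(q)$ the defining equation forces $x_0\equiv1\pmod{q^2}$, and $x_0=1$ only for the identity. Every other element has trace at least $2(q^2-1)$ in absolute value. It therefore moves each point by at least $2\ln(q^2-1)>2R+4$. So discs of radius $R+2$ embed in $\Gamma(q)\backslash\mathbb H$.

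Next, for every $o\in\mathbb H$ and $0\le L\le4R+8$,
$$\#\{g\in\Gamma(q):d(o,go)\le L\}\le\nu^{O(\eta)}e^{L/2}. \tag{12}$$
By normality we may take $o$ in a fixed compact fundamental polygon of $\Gamma$. Then all $|x_j|\le T:=Ce^{L/2}\le C\nu$. There are at most $C(1+T/q^2)(1+T/q)\le CNT$ choices of $(x_0,x_3)$. Each choice fixes $2x_1^2+5x_2^2$, and the divisor bound leaves at most $C\nu^\eta$ choices of $(x_1,x_2)$. This proves (12).

Partition the fundamental polygon into $N$ cells of equal area and diameter at most $h=CN^{-1/2}$. Such a partition exists for all large $N$ in any connected Ahlfors $2$-regular space of finite measure [GL17, Theorem 2]. In each cell, mark a point of the polygon's interior. Translating by $\Gamma$ partitions $\Gamma(q)\backslash\mathbb H$ into at most $\nu$ cells. Distances between cells refer to their marked points.

Define $W$ by choosing a uniform point of the current cell, and moving to the cell of a uniform point within distance $r$ of it. This chain is symmetric, and each step has length at most $r+2h\le1$. Take as many disjoint copies as fit in $[\nu]$, and make the remaining states absorbing. At least $\nu/2$ states are cells.

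For a cell $a$, let $\mathcal B_a$ be the set of cells within distance $R$ of $a$. Let $\omega(x,y)=\#\{a:x,y\in\mathcal B_a\}$. We claim that
$$\sum_{x,y}\omega(x,y)^2\le\nu^{2+O(\eta)}. \tag{13}$$
The sum counts closed walks of four steps, each of length at most $R$. Fix the initial cell and a lift $o$ of its marked point. Each such walk lifts to a path from $o$ to some $go$ with $g\in\Gamma(q)$.

For a given $g$, the number of these paths is at most $CN^3$ times the volume of the triples of intermediate points with all steps at most $R+2$. Bound the indicator of the first step by $e^{(R+2)/2}\varphi_{1/2}$, and apply the mean value property three times. By (11), each application contributes a factor of at most $CRe^{R/2}$. So the volume is at most $CR^3e^{2R}\varphi_{1/2}(d(o,go))$. Summing over $g$ with (11) and (12) gives $\nu^{1+O(\eta)}$ walks per initial cell. This proves (13).

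*Step 3: the effect of one diagonal entry.* Define $p$ by $1/p'=\alpha+\eta$, so that $2/p-1=\sin(\pi/k)-2\eta$. Every root of $\zeta^k=-t$ is at distance at least $c(1+t^{1/k})$ from $b+\Sigma_p$. Lemma 3.1, applied to $I-W$, shows that $G_t=(B^k+t)^{-1}$ satisfies
$$\|G_t\|_{p\to p}\le C/(1+t). \tag{14}$$
By (3), the derivative of the $k$-th root at $B^k$ with respect to the $a$-th diagonal entry is
$$K_a(x,y)=\int G_t(a,x)G_t(a,y)\,d\mu(t).$$
By (14), $\|K_a\|_p\le C$. We show that, for every cell $a$,
$$\sum_{x,y\in\mathcal B_a}|K_a(x,y)|\ge\nu^{\alpha-O(\eta)}. \tag{15}$$

Let $u(x)=\varphi_s(d(a,x))$ when $d(a,x)\le R-k$, and let $u(x)=0$ otherwise. By (11), whenever $d(a,x)\le R-k-1$,
$$|(Bu)(x)-zu(x)|\le Che^{-(\alpha-\eta)d(a,x)}.$$
Iterate this $k$ times and use $z^k=-t_0$. For $|t-t_0|\le h$ we obtain
$$(B^k+t)\operatorname{Re}u=g+\mathrm{err}_t .$$
Here $g$ is the restriction of $(B^k+t_0)\operatorname{Re}u$ to $R-2k<d(a,\cdot)\le R$. It does not depend on $t$, and $\|g\|_\infty\le Ce^{-(\alpha-\eta)R}$. The error is supported on $\mathcal B_a$ and satisfies $|\mathrm{err}_t(x)|\le Che^{-(\alpha-\eta)d(a,x)}$.

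There are at most $CNe^L$ cells within distance $L$ of $a$. Also $1/2-1/p'\ge1/(2k)$. Therefore
$$\|\mathrm{err}_t\|_{p'}\le ChN^{1/p'}e^{2\eta R}\le CN^{-1/(2k)}\nu^\eta\le C\nu^{-\eta}.$$
Since $u(a)=1$, (14) and Hölder's inequality give $(G_tg)(a)\ge1/2$ for $|t-t_0|\le h$. Thus
$$g^\top K_ag=\int(G_tg)(a)^2\,d\mu(t)\ge ch .$$
Dividing by $\|g\|_\infty^2\le C\nu^{-\alpha+\eta}$ proves (15).

*Step 4: different entries affect different pairs.* Summing (15) over $a$ gives total mass at least $\nu^{1+\alpha-O(\eta)}$ on the triples $(a,x,y)$ with $x,y\in\mathcal B_a$. By (13), at most $\nu^{2+O(\eta)}/\omega_0$ of these triples have $\omega(x,y)>\omega_0$. By Hölder's inequality their mass is at most
$$(C\nu)^{1/p}\big(\nu^{2+O(\eta)}/\omega_0\big)^{1/p'}\le\nu^{1+\alpha+O(\eta)}\omega_0^{-\alpha}.$$
For a suitable $\omega_0=\nu^{O(\eta)}$, this is at most half of the total. Each pair $(x,y)$ occurs in at most $\omega_0$ of the remaining triples. Hence
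$$\sum_{x,y}\max_a|K_a(x,y)|\ge\nu^{1+\alpha-O(\eta)}. \tag{16}$$

*Step 5: the full perturbation.* For large $\nu$, the matrix $B^k+\delta\,\mathrm{diag}(\sigma)$ is positive definite. By (3), (14) and the Neumann series,
$$X_\sigma=\sum_{j\ge1}\delta^jY_j,\qquad Y_j=(-1)^{j-1}\int G_t\big(\mathrm{diag}(\sigma)G_t\big)^jd\mu(t),\qquad \|Y_j\|_{p\to p}\le C^j .$$
Each $Y_j$ is symmetric, so its rows have $\ell_1$ norm at most $C^j\nu^{\alpha+\eta}$. Its entries are polynomials of degree at most $j$ in $\sigma$.

Let $j_0=\lceil3/\alpha\rceil$. The terms with $j>j_0$ contribute at most $\nu^{-2}$ to each entry. For uniform $\sigma$, define
$$E_{xy}=\nu^{-2}+\nu^\eta\sum_{j\le j_0}\delta^j\,\mathbf E|Y_j(x,y)| .$$
The row sums of $E$ are at most $C\nu^{-\eta}\le b/2$. Moment comparison with exponent $3/\eta$ shows that $|Y_j(x,y)|$ exceeds $\nu^\eta$ times its mean with probability at most $C\nu^{-3}$. So $|X_\sigma|\le E$ with probability $1-o(1)$.

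Finally, $Y_1=\sum_a\sigma_aK_a$. Jensen's inequality gives $\mathbf E|Y_1(x,y)|\ge\max_a|K_a(x,y)|$. By (16), $\delta\,\mathbf E\|Y_1\|_1\ge\nu^{1-O(\eta)}$. Minkowski's inequality and moment comparison give $\mathbf E\|Y_1\|_1^2\le3(\mathbf E\|Y_1\|_1)^2$. So $\|Y_1\|_1$ is at least half its mean with probability at least $1/12$. The diagonal of $\delta Y_1$ and all terms with $j\ge2$ have total mass at most $C\nu\delta\le C\nu^{1-\alpha}$. This is negligible for small $\eta$, and the lemma follows. ∎

### 5.3 Completing the Proof

*Proof of Theorem 5.1:*

(a) The case $k=2$ is the bipartite example. For $k\ge3$, take $\eta$ small in terms of $k$ and $\tau$, and apply Lemmas 5.1 and 5.3 with $Q=P_0$. We can choose $\lambda=\varepsilon\nu^{O(\eta)}\le1/(10k)$ so that $\mathrm{Dist}(P_{X_\sigma},Q)\ge\varepsilon$ for at least a $1/13$ fraction of the $\sigma$.

By (9), $P_{X_\sigma}^k$ and $Q^k$ differ only in the entries with $x=y$, and there by $\lambda^k\delta/2$. Those entries of $Q^k$ are at least $1/4$, since $(A^k)_{xx}\ge(1-2\lambda)^k\ge0.8$ and $\lambda^k|(B^k)_{xx}|\le(3\lambda)^k$. By (2),
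$$\mathrm{Dist}(P_{X_\sigma}^k,Q^k)\le C\lambda^{2k}\delta^2\le\varepsilon^{2k}\nu^{-\gamma_k+O(\eta)} .$$

(b) A tester must work from every starting state. A majority vote over a constant number of consecutive blocks therefore reduces its error to $0.01$. Let $m$ be the total length it then uses.

For every $\sigma$, the right side of (9) with $X=X_\sigma$ is a chain of the form in Lemma 5.2. Here $\mathcal I$ is the set of loops and $\beta=2\lambda^k\delta$. The tester rejects the mixture with probability at least $0.99/13$, and the null with probability at most $0.01$. So $\beta^4\mathbf E\mathcal C\ge c$. On the other hand, (10) gives
$$\mathbf E\mathcal C\le m^2/\nu+Cm/\lambda .$$
For $k\ge6$ we have $\gamma_k\ge1/2$, and hence $\sqrt\nu\,\beta^2/\lambda\le4\sqrt\nu\,\delta^2\le1$. Writing $y=m\beta^2/\sqrt\nu$, we get $c\le y^2+Cy$. Thus
$$m\ge c\sqrt\nu/\beta^2\ge\nu^{1/2+\gamma_k-O(\eta)}\varepsilon^{-2k}.$$

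(c) Take $W=I$, $b=1$ and $E_{xy}=1/(2\nu)$, so that $B=I$. For a symmetric sign matrix $\sigma$ with zero diagonal, put
$$X=\big(I+\sigma/(4\nu)\big)^{1/k}-I.$$
Every positive power of $\sigma/\nu$ has entries at most $1/\nu$ in absolute value. By the binomial series, $X$ differs from $\sigma/(4k\nu)$ by at most $1/(12k\nu)$ in each entry. Lemma 5.1 applies, and gives $\mathrm{Dist}(P_X,P_0)\ge\varepsilon$ for $\lambda=C\varepsilon$.

For $x\ne y$ we have $\lambda/\nu\le(A^k)_{xy}\le k\lambda/\nu$. Use Lemma 5.2 with $\mathcal I$ the set of non-loops and $\beta=\lambda^{k-1}$. A given step traverses a non-loop with probability at most $k\lambda$. By (10), the step $j$ places later traverses the same pair with conditional probability at most $2\big(1/\nu+(1-\lambda/2)^{j-1}\big)k\lambda/\nu$. So
$$\mathbf E\mathcal C\le C(m\lambda/\nu)^2+Cm\lambda/\nu .$$
As in (b), a tester forces $\beta^4\mathbf E\mathcal C\ge c$. This gives $m\ge c\nu/(\lambda\beta^2)\ge cn/\varepsilon^{2k-1}$. ∎

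## 6 Open Questions

1. Parts (a) and (b) of Theorem 5.1 allow $\varepsilon=n^{-\tau}$ for arbitrarily small $\tau$, but not constant $\varepsilon$. What are the exponents of $n$ when $\varepsilon$ is fixed?
2. For $2\le k\le5$, the sample complexity lies between $\Omega(n/\varepsilon^{2k-1}+1/\varepsilon^{2k})$ and $\widetilde O(n/\varepsilon^{2k})$. What is the joint dependence on $n$ and $\varepsilon$?
3. Our hard chains hold with probability close to $1/2$. How do the thresholds move for lazier chains, or for continuous-time chains observed at fixed intervals?
4. Do the same exponents hold for reversible chains, with no dependence on the smallest stationary probability?
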